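# Client History and Copy Invariance in Byzantine-Robust Federated Learning: Tight Bounds on the Trusted Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A server with a small trusted dataset can assess updates even when most clients are Byzantine, but it must reuse that dataset in every round. A recent defense adds a sliding window of client histories and denies extra weight to copied updates. We determine how much trusted data such designs need. Suppose that benign updates have heterogeneity $G$, trusted gradients have noise $\sigma$ in each direction, and $T$ adaptively chosen rounds must be aggregated to accuracy $O(\varepsilon)$. For small $\varepsilon$, and up to logarithmic factors, the necessary and sufficient number of trusted examples is

$$\frac{G^2\sigma^2}{\varepsilon^4}+\sqrt K\,\frac{G^2\sigma}{\varepsilon^3}.$$

For an unrestricted server, $K$ measures the turnover of the benign population. For a server with a window of $W$ rounds, $K=T/W$. For a server that ignores copies, $K=T$, even with unlimited history and a fixed benign population. Copy invariance therefore cancels the worst-case benefit of history. The upper bounds hold in every dimension and at every Byzantine fraction, and have no heterogeneity error floor. For smooth nonconvex learning, they attain the optimal trusted-set size with a window whose length does not depend on $\varepsilon$.

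## 1 Introduction

Without trusted information, robust aggregation fails against a Byzantine majority. Even against a minority, its error has a floor proportional to the heterogeneity of benign clients (Karimireddy et al., 2022; Allouah et al., 2023). A trusted server dataset offers a way around both barriers. However, each published aggregate reveals something about that dataset, and both the attackers and the training trajectory respond to what is revealed.

History-Guided Directional Aggregation (HGDA; Anonymous, 2026) scores clients against trusted references over a sliding window. It then gives one weight to each distinct direction, so that copies gain no influence. Its experiments show robustness with 100 trusted examples and up to 80% Byzantine clients. Its analysis assumes that the remaining adversarial weight is small. Its authors leave open how to adapt the retention period to participation and behavior, and how to control near-copies.

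We study these choices through the resource that limits them, the size of the trusted set. Write

$$\mathsf n(K)=\frac{G^2\sigma^2}{\varepsilon^4}+\sqrt K\,\frac{G^2\sigma}{\varepsilon^3}.\tag{1}$$

The first term pays for finding good client weights once. The second pays for having to find them $K$ times with the same data.

**Table 1:** Trusted examples that are necessary and sufficient, up to logarithmic factors.

| Server | Benign population | Examples |
|---|---|---|
| Unrestricted | Fixed | $\mathsf n(1)$ |
| Unrestricted | Turnover $K\le T$ | $\mathsf n(K)$ |
| Window of $W$ rounds | Fixed | $\mathsf n(T/W)$ |
| Copy-invariant, unlimited history | Fixed or changing | $\mathsf n(T)$ |

We make three contributions.

- We give an aggregation rule that is accurate in every round, with no assumption on the number or behavior of Byzantine clients. One bound covers on-off attacks, changing benign sets and partial participation.
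- We prove matching lower bounds for every row of Table 1. In particular, no copy-invariant rule improves on the best memoryless rule by more than logarithmic factors.
- We bound the cost of near-copies by a power of the logarithm of the number of well-separated updates, and derive a nonconvex convergence guarantee.

## 2 Related Work

**Trusted server data.** Zeno and FLTrust compare updates with a server-side reference (Xie et al., 2019; Cao et al., 2021). The error bound of FLTrust grows with the dimension. Bant allows the benign set to change in every round, but its bound retains a heterogeneity term (Molodtsov et al., 2025). Building on semi-verified learning (Charikar et al., 2017), Liu et al. (2023) obtain dimension-free rates for IID clients when the number of clients grows with the dimension. Their rates are polynomial in the inverse benign fraction, and they bound the covariance of benign updates where we bound distances. The first term of (1) corresponds to the classical rate of convex aggregation (Tsybakov, 2003).

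**Client histories.** Karimireddy et al. (2021) show that history is needed to overcome stochastic noise without trusted data. Dorfman et al. (2024) tolerate a limited number of identity switches with homogeneous clients and a benign majority. These works do not relate history to trusted data. Our weight updates use fixed share (Herbster & Warmuth, 1998), specialists (Freund et al., 1997) and the update-on-error principle of Hardt & Rothblum (2010).

**Repeated submissions.** Berriaud et al. (2026) study clone-robust weights axiomatically. Gofer et al. (2013) study regret against experts that copy one another and then branch. Our attack on copy-invariant servers uses this branching pattern.

**Adaptive reuse of data.** Differential privacy protects a reused sample (Dwork et al., 2015), and fingerprinting limits how often reuse is possible (Hardt & Ullman, 2014; Steinke & Ullman, 2015). Gribelyuk et al. (2026) recently answered $k$ bounded scalar queries to accuracy $a$ with the near-optimal $\widetilde O(\sqrt k/a+1/a^2)$ samples. Our Lemma 1 adapts their mechanism. The new steps are a reduction from robust aggregation to $\widetilde O(KG^2/\varepsilon^2)$ publications and a vector-valued attack that matches it.

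## 3 Method

### 3.1 Setting and server classes

The server privately holds independent examples $z_1,\dots,z_n\sim P$. There are $N$ clients and $T$ rounds. An *environment* represents the clients, the attackers and the optimizer. It may know $P$ and the server's algorithm. It acts on everything published so far and on its own randomness, which is independent of the trusted set and the server's randomness. In round $t$ it chooses:

- a cohort $\mathcal C_t\subseteq[N]$ and reports $g_i^t\in\mathbb R^d$ for $i\in\mathcal C_t$;
- a map $\gamma_t$ with mean $\mu_t=\mathbb E_P\gamma_t(z)$ such that $\mathbb E_P\exp\langle u,\gamma_t(z)-\mu_t\rangle\le\exp(\sigma^2\|u\|^2/2)$ for all $u$;
- a hidden probability vector $p_t$ on $[N]$, whose support we call benign.

In training, $\gamma_t(z)$ is the loss gradient on example $z$ at the current model $\theta_t$. The server sees the reports and the values $\gamma_t(z_1),\dots,\gamma_t(z_n)$, which are its only access to the trusted set. It then publishes an aggregate $\hat g_t$.

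For weights $q$ on the cohort, write $g^t(q)=\sum_iq_ig_i^t$. Let $\bar p_t=p_t(\cdot\mid\mathcal C_t)$. We assume that, on every run,

$$\|g_i^t-\mu_t\|\le G\ \text{ for all benign }i\in\mathcal C_t,\qquad\|g^t(\bar p_t)-\mu_t\|\le\varepsilon.\tag{2}$$

The second condition says that averaging only the benign clients would be $\varepsilon$-accurate. Its slack can absorb minibatch noise, local drift and bias in the trusted distribution. All other reports are arbitrary.

The environment has *turnover at most $K$* if, for some $\rho>0$ and on every run,

$$p_t(\mathcal C_t)\ge\rho\ \text{ for all }t,\qquad 1+\sum_{t=2}^T\tfrac12\|p_t-p_{t-1}\|_1\le\rho K.\tag{3}$$

For example, $S$ replacements among $h$ equally weighted benign clients give $K=1+S/h$ under full participation. A fixed benign population gives $K=1/\rho$ under partial participation. An environment is *static* if participation is full and $p_t$ is constant, so that $K=1$. On-off attacks by a fixed Byzantine set are static under full participation.

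We consider two restrictions on the server, defined under full participation. In both, the server may remember everything it has received.

- A **window-$W$ server** receives, in each round, the multiset of the clients' last-$W$-round report sequences, including the current round.
- A **copy-invariant server** receives the set of distinct complete sequences $(g_i^1,\dots,g_i^t)$, without multiplicities.

HGDA's weighting of client updates obeys both restrictions.

### 3.2 Reusing the trusted set

A *query* is a real function $\phi$ such that $\phi(z)-P\phi$ is $\sigma$-sub-Gaussian, where $P\phi$ is its mean. For each query, a mechanism stores a private estimate $\ell(\phi)$. Information leaves the mechanism through two operations, each applied to a function $\Psi$ of the stored estimates. They share an accuracy parameter $a$.

- $\mathrm{Test}(\Psi)$ publishes *yes* or *no*. Here $\Psi$ is real and 1-Lipschitz in $\ell_\infty$.
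- $\mathrm{Release}(\Psi)$ publishes $\Psi+\mathcal N(0,a^2I)$. Here $\Psi$ is 1-Lipschitz from $\ell_\infty$ to $\ell_2$.

Queries and functions are chosen from the published transcript and independent randomness.

**Lemma 1 (Calibrated estimates).** *Let $0<a\le\sigma$ and $0<\delta\le1/2$. Consider a procedure that makes at most $Q$ queries and tests, and halts when its yes answers and releases together number $B$. There is a mechanism using*

$$O\!\left(\Big(\frac{\sigma^2}{a^2}+\frac{\sigma\sqrt B}{a}\Big)\log^7\frac{2QB\sigma}{a\delta}\right)$$

*examples for which the following holds with probability at least $1-\delta$. The mechanism does not abort, every estimate satisfies $|\ell(\phi)-P\phi|\le a$, every yes has $\Psi\ge-a$, and every no has $\Psi\le a$.*

Appendix A gives the proof. Negative answers cost only logarithmic factors, so a client history is useful when it makes most answers negative.

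### 3.3 Scoring and aggregating client updates

Given $K$ and a failure probability $\delta$, set

$$\Lambda_0=1+\log(N(T+1)),\qquad a=\frac{\varepsilon^2}{32G\sqrt{\Lambda_0}},\qquad\eta=\frac{\varepsilon}{80G^2},\qquad\chi=\frac{\varepsilon^2}{160G^2},$$

$$B=2\big\lceil K(\Lambda_0+\log(2/\delta))/\chi\big\rceil+2,\qquad Q=2N^2(T+B).$$

The server runs Lemma 1 with failure probability $\delta/2$. It keeps a public probability vector $w$ on $[N]$, initially uniform. We omit the round index on reports.

**Algorithm 1 (one server round).** Start with $q=w(\cdot\mid\mathcal C_t)$. To *remove* clients is to set their entries of $q$ to zero and renormalize. The server aborts if none remain.

1. **Localize.** Consider the unit vectors $u=(g_i-g_l)/\|g_i-g_l\|$ for all ordered pairs of distinct reports. Query each $\langle u,\gamma_t\rangle$ once. Let $M_u$ be the lower median of $\langle u,g_i\rangle$ under the current $q$. In lexicographic order of $u$, test
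$$\ell(\langle u,\gamma_t\rangle)-M_u-2G.$$
After a yes, remove the clients with $\langle u,g_i\rangle\le M_u$ and restart the tests. After a pass with no yes, simultaneously remove all clients with $\langle u,g_i\rangle>M_u+4G$ for some $u$.

2. **Form a private reference.** Let $c=g(q)$. Query $\phi_i=\langle g_i-c,\gamma_t-c\rangle/(8G)$ for each remaining client. Set $v=g(\pi)$, where $\pi$ minimizes
$$\tfrac12\|g(\pi)-c\|^2-8G\sum_i\pi_i\ell(\phi_i)+\frac{\varepsilon^2}{\Lambda_0}\sum_i\pi_i\log\pi_i\tag{4}$$
over probability vectors on those clients.

3. **Correct the weights.** Test $(a/\varepsilon)(\|v-g(q)\|-5\varepsilon)$. After a yes, let $u$ be the projection of $(v-g(q))/\varepsilon$ onto the unit ball. Release $au$, and divide by $a$ to obtain $y=u+\mathcal N(0,I)$. Update $q_i\propto q_i\exp(\eta\langle y,g_i\rangle)$. Repeat this step until the answer is no.

4. **Aggregate and record.** Publish $\hat g_t=g(q)$. Set $w_i\leftarrow w(\mathcal C_t)q_i$ on the cohort. Then set $w_i\leftarrow(Tw_i+1/N)/(T+1)$ for all $i$.

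Below, $\widetilde O$ hides a fixed power of the logarithms of $N$, $T$, $K$, $G/\varepsilon$, $\sigma/\varepsilon$ and $1/\delta$. It hides no dependence on $d$.

**Theorem 1 (Sufficient trusted data).** *Let $\varepsilon\le\min\{G,\sigma\}$. In each case below, there is a server that achieves $\max_t\|\hat g_t-\mu_t\|\le8\varepsilon$ with probability at least $1-\delta$.*

*(a) In environments with turnover at most $K$, Algorithm 1 does so with $n=\widetilde O(\mathsf n(K))$.*

*(b) In static environments, for $W\le T$, a window-$W$ server does so with $n=\widetilde O(\mathsf n(T/W))$.*

*(c) In all environments, a server that receives only the set of distinct current reports does so with $n=\widetilde O(\mathsf n(T))$.*

The server needs no estimate of the Byzantine count. It need not know the turnover either, since it can use the largest $K$ that its trusted set supports. Part (c) extends to near-copies.

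**Proposition 1 (Near-copies).** *Suppose that no round contains more than $N'$ reports at pairwise distances greater than $\varepsilon$. Then Theorem 1(c) holds with accuracy $16\varepsilon$ and with $N'$ in place of $N$, however many clients participate.*

### 3.4 Convergence analysis

**Corollary 1 (Stationarity).** *Let $F$ be $L$-smooth, with $F(\theta_1)-\inf F\le\Delta$ and $\|\mu_t-\nabla F(\theta_t)\|\le\varepsilon$. Run $\theta_{t+1}=\theta_t-\hat g_t/L$ for $T=\lceil L\Delta/\varepsilon^2\rceil$ rounds. On the event in Theorem 1, the iterate with the smallest $\|\hat g_t\|$ satisfies $\|\nabla F\|\le30\varepsilon$. For a window-$W$ server in a static environment, it suffices to have*

$$n=\widetilde O\!\left(\frac{G^2\sigma\,\big(\sigma+\sqrt{L\Delta/W}\big)}{\varepsilon^4}\right).$$

*The bound for $W=1$ holds even if the benign set changes in every round.*

A window of $\lceil L\Delta/\sigma^2\rceil$ rounds thus gives $n=\widetilde O(G^2\sigma^2/\varepsilon^4)$, which Proposition 2 shows to be optimal. Appendix B proves Theorem 1, Proposition 1 and Corollary 1.

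## 4 Lower Bounds

The lower bounds hold even when accuracy is required only on average over rounds.

**Theorem 2 (Necessary trusted data).** *There is an absolute constant $c>0$ such that the following holds. Let $\varepsilon\le\min\{G/500,\sigma\}$ and $1\le K,W\le T$. Call a server accurate in an environment if $T^{-1}\sum_t\|\hat g_t-\mu_t\|^2\le(15\varepsilon)^2$ with probability at least $0.999$.*

*(a) A server that is accurate in all environments with turnover at most $K$ needs $n\ge c\,\mathsf n(K)$. This holds under full participation with a changing benign set. It also holds under partial participation with a fixed benign set.*

*(b) A window-$W$ server that is accurate in all static environments needs $n\ge c\,\mathsf n(T/W)$.*

*(c) A copy-invariant server that is accurate in all static environments needs $n\ge c\,\mathsf n(T)$.*

*The hard environments have uniform benign weights, $d=O(G^2/\varepsilon^2)$ and $N=O(TG^2/\varepsilon^2)$. In (a) and (b), half of the clients are Byzantine.*

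Because $N$ is polynomial in the other parameters, Theorems 1 and 2 match up to logarithmic factors. Part (c) separates two servers facing the same static environments. One that counts copies needs a trusted set that grows polylogarithmically with $T$. One that ignores copies needs a set that grows as $\sqrt T$.

The separation has a simple source. When copies are counted, a few attackers who stop imitating a benign client carry little weight. When copies are ignored, one departing attacker looks as plausible as the group it left, and the server must consult its trusted data again.

**Proposition 2 (Necessity for learning).** *Let $\varepsilon\le\min\{G/500,\sigma\}$ and $L\Delta\ge10^5\varepsilon^2$. Suppose that an algorithm finds a point with $\|\nabla F\|\le30\varepsilon$, with probability $0.999$, on all static problems in Corollary 1. Then $n\ge cG^2\sigma^2/\varepsilon^4$, whatever its optimizer and number of rounds.*

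Appendix C proves both results.

## 5 Limitations

Theorem 2 concerns aggregation rules that must work along every adaptive trajectory. It does not show that the $\sqrt K$ term is necessary for finding a stationary point when the optimizer is designed together with the rule. It also does not cover references computed by several server training steps, such as those of HGDA. Under partial participation, it uses a chosen cohort schedule.

The upper bounds require a private trusted set, sub-Gaussian gradients and known bounds $G$ and $\sigma$. Condition (2) requires each cohort to contain enough benign clients for their average to be accurate. The constants and logarithmic factors are large, and we have not evaluated the algorithm experimentally.

## 6 Conclusion

One formula gives the trusted-data cost of turnover, of a finite window and of copy invariance. A window of about $T\varepsilon^2/\sigma^2$ rounds provides the full worst-case benefit of history, and shorter windows incur a square-root penalty. That benefit is available only to servers that count repeated submissions.

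## A Calibrated estimates

This appendix proves Lemma 1. The hierarchy of blocks, the reference weights, the coupled corrections and their potential are due to Gribelyuk et al. (2026). Their Theorem 1.2 charges for every query and assumes bounded values. We need sub-Gaussian values, nearly free negative tests and nonlinear releases, so we give a complete proof.

### A.1 The mechanism

Let $\Lambda=C_0\log(2QB\sigma/(a\delta))$ and set

$$\tau=\frac a{6\Lambda},\qquad R=\sigma\sqrt{2\Lambda},\qquad J=\lceil\log_2(R/\tau)\rceil,\qquad b_j=2^{-j}.$$

Take disjoint blocks $S_1,\dots,S_J$ of $m=\lceil C_1\Lambda^6(\sigma^2/a^2+\sigma\sqrt B/a)\rceil$ examples each. Here $C_1$ and then $C_0$ are sufficiently large absolute constants. In particular, $J\le\Lambda$, which gives the stated sample size. In this appendix, $\langle w,x\rangle=m^{-1}\sum_iw_ix_i$, with the associated norm.

Block $j$ keeps a score $s^j\in\mathbb R^m$, initially zero. Its weights $w^j$ are the projection of $\mathbf 1+b_j^2s^j$ onto

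$$\mathcal W_j=\{w\in[1-b_j,1+b_j]^m:\langle w,\mathbf 1\rangle=1\}.$$

Its estimate of a query is $\ell_j=\langle w^j,\phi(S_j)\rangle$.

Every test, including the internal ones below, answers yes with probability $(1+e^{-\Lambda\Psi/\tau})^{-1}$. An answer is *wrong* if it is yes with $\Psi<-\tau$ or no with $\Psi>\tau$. Each answer is wrong with probability at most $e^{-\Lambda}$.

On receiving $\phi$, the mechanism tests $\varsigma(\ell_j-\ell_{j+1})-5\tau$ for all $j<J$ and $\varsigma=\pm1$. After a yes, it makes the *level-$j$ correction*

$$s^j\leftarrow s^j-\varsigma\eta_j\phi(S_j),\qquad s^{j+1}\leftarrow s^{j+1}+\varsigma\eta_j\phi(S_{j+1}),\qquad\eta_j=\frac{\tau}{(b_jR)^2},$$

and restarts these tests. After a pass with no yes, it stores $\ell(\phi)=\ell_1$. It aborts if level $j$ reaches $B_j=\lceil\Lambda(b_jR/\tau)^2\rceil$ corrections in total.

Let $\Pi$ be the transcript of all answers and releases, including internal answers. Fix the independent randomness of the procedure, so that $\Pi$ determines all queries.

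We first analyze a *clipped run*, in which every query value is clipped to $[P\phi-R,P\phi+R]$. Let $x(z)\in[-R,R]$ be the clipped value minus $P\phi$. Integrating the sub-Gaussian tail gives $|Px|\le Re^{-\Lambda}$. Adding a constant vector to a score does not change its projection. We may therefore use $x$ in place of $\phi$ in the corrections, and $\ell_j=P\phi+\langle w^j,x(S_j)\rangle$.

### A.2 Stability of the transcript

**Lemma 2 (Privacy of each block).** *In the clipped run, if $S$ and $S'$ differ in one example of block $j$, then every event $A$ satisfies*

$$\Pr_S(\Pi\in A)\le e^{b_j/4}\Pr_{S'}(\Pi\in A)+2e^{-\Lambda}.$$

*Proof.* Fix a transcript. Replacing example $i$ changes only coordinate $i$ of the score. The projection subtracts a common number from all coordinates and clips them to $[1-b_j,1+b_j]$. Hence all other weights move in one direction, by a total equal to the change in weight $i$. The weights thus change by at most $4b_j\le2$ in the unnormalized $\ell_1$ norm. Every current or stored estimate changes by at most $(2R+\tfrac32\cdot2R)/m=5R/m$.

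Set $\kappa=5R\Lambda/(m\tau)$. The log-odds of a test change by at most $\kappa$, and the mean of a release moves by at most $\kappa a$. The number of yes answers and releases involving block $j$ is at most

$$B_j'=10\Lambda(b_jR/\tau)^2+B\,\mathbf 1\{j=1\}.$$

Put $\lambda=4\Lambda/b_j\ge1$ and $y=\lambda\kappa$. The choice of $m$ ensures $y\sqrt{B_j'}\le1/5$.

Consider a test with yes probability $p$ under $S$. Let its log-odds change by $\zeta$ under $S'$, where $|\zeta|\le\kappa$. Its likelihood ratio $\mathcal L$, of $S$ against $S'$, satisfies

$$\begin{aligned}\mathbb E_S\big[\mathcal L^\lambda e^{-5y^2\mathbf 1\{\text{yes}\}}\big]&=(1-p+pe^\zeta)^\lambda\,(1-p+pe^{-\lambda\zeta-5y^2})\\&\le\exp\!\big(p\,[\lambda\zeta^2-5y^2+(\lambda\zeta+5y^2)^2]\big)\le1.\end{aligned}$$

We used $1+t\le e^t$, the bound $e^t\le1+t+t^2$ for $|t|\le1$, and the inequalities $\lambda\zeta^2\le y^2$ and $|\lambda\zeta+5y^2|\le2y$. For a Gaussian release, $\mathbb E_S\mathcal L^\lambda\le e^{\lambda(\lambda+1)\kappa^2/2}\le e^{5y^2}$. Steps not involving block $j$ have ratio one.

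Multiplying these conditional bounds, the likelihood ratio of the whole transcript has $\lambda$-th moment at most $e^{5y^2B_j'}<2$. By Markov's inequality, it exceeds $e^{b_j/4}$ with probability at most $2e^{-\Lambda}$. □

### A.3 Reference weights

**Lemma 3 (Accurate weights exist).** *Fix $j$. Except with probability $O((Q+R/\tau)e^{-\Lambda})$, there is $w_*^j\in\mathcal W_j$ with $|\langle w_*^j,x(S_j)\rangle|\le\tau$ for all queries in the clipped run.*

*Proof.* Fix the other blocks. Write $b=b_j$ and $S_j=(z_1,\dots,z_m)$, and let $z'\sim P$ be independent. Exchanging $z_i$ and $z'$ shows that the laws of $(\Pi,z_{<i},z_i)$ and $(\Pi,z_{<i},z')$ satisfy the inequality of Lemma 2 in both directions.

Let $f_i$ be the conditional density of $z_i$ with respect to $P$, given $(\Pi,z_{<i})$. It exists because all answers and releases have positive likelihood under every sample. Let $\omega_i$ be $1/f_i$ clipped to $[e^{-b/4},e^{b/4}]$. Then

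$$E_i:=\int|\omega_if_i-1|\,dP=\int\big[(1-e^{b/4}f_i)_++(e^{-b/4}f_i-1)_+\big]\,dP.$$

Applying the two inequalities to the sets where these positive parts are nonzero gives $\mathbb EE_i\le4e^{-\Lambda}$.

Condition on $\Pi$ and reveal the examples in order. For every query, the conditional mean of $\omega_i(z_i)x(z_i)$ has absolute value at most $R(e^{-\Lambda}+E_i)$. By Markov's inequality, the average of these bounds over $i$ is at most $\tau/4$, except with probability $O(e^{-\Lambda}R/\tau)$.

The centered terms are bounded by $4R$. By Azuma's inequality, their average exceeds $\tau/4$ in absolute value with probability at most $2\exp(-m\tau^2/(512R^2))\le2e^{-\Lambda}$ per query. Outside these events, the vector $\omega=(\omega_i(z_i))_i$ satisfies $|\langle\omega,x(S_j)\rangle|\le\tau/2$ for all queries.

Take $w_*^j=\omega/\langle\omega,\mathbf 1\rangle$. Its entries lie in $[e^{-b/2},e^{b/2}]\subseteq[1-b,1+b]$, and normalization increases the error by a factor less than two. □

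### A.4 Proof of Lemma 1

Suppose that Lemma 3 holds for all blocks and that no answer is wrong. Let $\psi(w)=\sum_j\|w^j-\mathbf 1\|^2/(2b_j^2)$ and

$$\Xi(s)=\max_{w\in\prod_j\mathcal W_j}\Big\{\sum_j\langle s^j,w^j-w_*^j\rangle-\psi(w)\Big\}+\psi(w_*).$$

Then $\Xi\ge0$ and $\Xi(0)\le J/2$. The maximizer consists of the mechanism's weights. Strong convexity of $\psi$ gives, for any increment $\zeta$,

$$\Xi(s+\zeta)\le\Xi(s)+\sum_j\langle\zeta^j,w^j-w_*^j\rangle+\tfrac12\sum_jb_j^2\|\zeta^j\|^2.$$

At a level-$j$ correction, $\varsigma(\ell_j-\ell_{j+1})\ge4\tau$, while the two reference estimates differ by at most $2\tau$. Thus $\Xi$ decreases by at least $2\tau\eta_j-\eta_j^2b_j^2R^2=(\tau/(b_jR))^2$. There are at most $(J/2)(b_jR/\tau)^2<B_j$ such corrections, so the mechanism does not abort.

When an estimate is stored, adjacent levels differ by at most $6\tau$. Also, $|\ell_J-P\phi|\le\tau+2b_JR\le3\tau$. Therefore $|\ell_1-P\phi|\le6J\tau\le a$. The procedure's tests have the stated accuracy because $\tau\le a$.

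It remains to remove the clipping. An independent example is clipped by some query with probability at most $2Qe^{-\Lambda}$. By Lemma 2 and the exchange used above, the probability for any given trusted example is $O(Qe^{-\Lambda})$. If no example is clipped, the clipped and actual runs coincide under the same randomness.

The total probability of all excluded events is $e^{-\Lambda}$ times a fixed polynomial in $Q$, $B$, $\sigma/a$ and $\Lambda$. For large $C_0$ it is at most $\delta$. □

## B Analysis of the aggregation rule

We have $a\le\min\{\sigma,G/2\}$. Before halting, Algorithm 1 makes at most $N^2T$ queries and $N^2(T+B)$ tests, so $Q$ is a valid budget. An *error* is a violation of the conclusion of Lemma 1. We omit the round index on $\mu_t$ and $\bar p_t$.

### B.1 Localization and the private reference

**Lemma 4 (Localization).** *The reports remaining after Step 1 have diameter at most $8G$. Before the first error, Step 1 removes no benign client, and each yes at least doubles every benign entry of $q$.*

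*Proof.* Lower medians satisfy $M_u+M_{-u}\le0$. The final removal confines $\langle u,g_i\rangle$ to $[-M_{-u}-4G,M_u+4G]$, an interval of length at most $8G$. Taking $u$ along the difference of two remaining reports proves the diameter bound.

Before the first error, a yes implies $\langle u,\mu\rangle\ge M_u+2G-2a>M_u+G$. By (2), benign reports lie strictly above the median. The removed clients carry at least half of $q$, so the other entries at least double. A no implies $\langle u,\mu\rangle\le M_u+3G$, so benign reports survive the final removal. □

**Lemma 5 (A stable and accurate reference).** *The map from the estimates $(\ell(\phi_i))_i$ to $(a/\varepsilon)v$ is 1-Lipschitz from $\ell_\infty$ to $\ell_2$. Before the first error, $\|v-\mu\|\le2\varepsilon$.*

*Proof.* Let $\pi,\pi'$ minimize (4) for two estimate vectors at $\ell_\infty$ distance $s$, and let $v,v'$ be the corresponding references. Subtract the optimality conditions and take the inner product with $\pi-\pi'$. Pinsker's inequality gives

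$$\|v-v'\|^2+\frac{\varepsilon^2}{\Lambda_0}\|\pi-\pi'\|_1^2\le8Gs\,\|\pi-\pi'\|_1.$$

Maximizing over $\|\pi-\pi'\|_1$ yields $\|v-v'\|\le4G\sqrt{\Lambda_0}\,s/\varepsilon\le\varepsilon s/a$.

With exact means, the first two terms of (4) equal $\frac12\|g(\pi)-\mu\|^2$ up to a constant. Estimation changes the objective by at most $8Ga$. The entropy term ranges over an interval of length at most $\varepsilon^2$. By Lemma 4, $\bar p$ is feasible. Comparing with it gives

$$\tfrac12\|v-\mu\|^2\le\tfrac12\varepsilon^2+16Ga+\varepsilon^2\le2\varepsilon^2.\qquad□$$

The diameter and Lipschitz bounds hold on every run. Since projection onto a ball is 1-Lipschitz, all queries, tests and releases in Algorithm 1 meet the requirements of Lemma 1.

### B.2 Progress of the client weights

The *gain* of a change from $q$ to $q'$ is $X=\sum_i\bar p_i\log(q_i'/q_i)$. Call the change *charged* if it follows a yes in Step 1 or a release in Step 3.

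**Lemma 6 (Gain per correction).** *Before the first error, every uncharged removal has $X\ge0$. Every charged change satisfies $\mathbb Ee^{-X}\le e^{-\chi}$, conditionally on the trusted set and the run up to the preceding yes.*

*Proof.* For removals, Lemma 4 gives $X\ge0$, and $X\ge\log2\ge\chi$ after a yes.

In Step 3, a yes implies $\|v-g(q)\|\ge4\varepsilon$. Hence $u$ is the unit vector along $v-g(q)$. Lemma 5 and (2) give $\|v-g(\bar p)\|\le3\varepsilon$, so $\langle u,g(q)-g(\bar p)\rangle\le-\varepsilon$. The update rule gives

$$e^{-X}=\sum_iq_i\exp\big(\eta\langle y,g_i-g(\bar p)\rangle\big).$$

The remaining reports have diameter at most $8G$. Integrating the Gaussian noise therefore contributes a factor of at most $e^{32\eta^2G^2}$. Hoeffding's lemma bounds the remaining sum by $e^{-\eta\varepsilon+8\eta^2G^2}$. The product is $e^{-\chi}$. □

### B.3 Proof of Theorem 1

**Part (a).** Stop the run at the first error. Consider $\Phi=\sum_ip_{t,i}\log(1/w_i)\ge0$, where $w_i$ means $w(\mathcal C_t)q_i$ for a participant during a round. Initially $\Phi=\log N$. It changes in three ways.

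- A change of $q$ with gain $X$ decreases $\Phi$ by $p_t(\mathcal C_t)X$.
- The mixing in Step 4 increases $\Phi$ by at most $1/T$.
- Replacing $p_{t-1}$ by $p_t$ increases $\Phi$ by at most $\frac12\|p_t-p_{t-1}\|_1\log(N(T+1))$, because $w_i\ge1/(N(T+1))$ between rounds.

By (3), the sum over all changes made up to any time satisfies

$$\sum p_t(\mathcal C_t)X\le\rho K\Lambda_0.\tag{5}$$

Let $U$ count the charged changes so far. Since $p_t(\mathcal C_t)\in[\rho,1]$, Lemma 6 and Jensen's inequality give $\mathbb Ee^{-p_t(\mathcal C_t)X}\le e^{-\rho\chi}$ at each charged change. Thus $\exp\big(\rho\chi U-\sum p_t(\mathcal C_t)X\big)$ is a nonnegative supermartingale starting at one. By Ville's inequality, it stays below $2/\delta$ with probability at least $1-\delta/2$. On this event, (5) and $1/\rho\le K$ give

$$U\le K(\Lambda_0+\log(2/\delta))/\chi.$$

The yes answers and releases number at most $2U+1<B$, so the budget is never reached. Benign clients are never removed, so the server does not abort.

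By Lemma 1, an error occurs with probability at most $\delta/2$. With probability at least $1-\delta$, every round therefore ends with a no in Step 3. This gives $\|\hat g_t-v\|\le6\varepsilon$, and Lemma 5 gives $\|\hat g_t-\mu_t\|\le8\varepsilon$. Substituting $a$ and $B$ in Lemma 1 yields $n=\widetilde O(\mathsf n(K))$.

**Part (b).** Reset $w$ to uniform every $W$ rounds, and take $K=\lceil T/W\rceil$ and $\rho=1$. Each reset increases $\Phi$ by at most $\log N$, so (5) and the rest of the proof still hold. A client's weight depends only on its reports since the last reset and on quantities symmetric in the clients. This is therefore a window-$W$ server.

**Part (c).** In each round, treat the distinct reports as a new, fully participating population with uniform weights. Merging the benign weights of equal reports preserves (2). Each round starts with $\Phi\le\log N$, so (5) holds with $K=T$ and $\rho=1$. □

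### B.4 Near-copies and stationarity

*Proof of Proposition 1.* In each round, keep a maximal set of reports at pairwise distances greater than $\varepsilon$. It has at most $N'$ elements. Move each benign weight to a kept report within distance $\varepsilon$. Then (2) holds with $(2G,2\varepsilon)$ in place of $(G,\varepsilon)$. The proof of Theorem 1(c) applies with these parameters, for which still $a\le\sigma$. □

*Proof of Corollary 1.* Smoothness gives

$$F(\theta_{t+1})\le F(\theta_t)-\frac{\|\nabla F(\theta_t)\|^2-\|\hat g_t-\nabla F(\theta_t)\|^2}{2L}.$$

Since $\|\hat g_t-\nabla F(\theta_t)\|\le9\varepsilon$, summing gives $T^{-1}\sum_t\|\nabla F(\theta_t)\|^2\le83\varepsilon^2$. Some round thus has $\|\hat g_t\|\le19\varepsilon$, and the selected iterate has gradient norm at most $28\varepsilon$. The sample bounds follow by substituting $T$ in Theorem 1(b) and (c). □

## C Proofs of the lower bounds

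We first prove a lower bound for a sequence of mean estimation problems. We then arrange the client reports so that they give no help with the current problem.

### C.1 An adaptive estimation problem

Rescale so that $\sigma^2=2$. Fix integers $k,D\ge1$ and $r>0$. An example $z=(z_{s,j})_{s\le k,\,j\le D}$ has independent standard Gaussian entries. The environment independently draws $\mu_{s,j}$ with density

$$f(x)=r^{-1}\cos^2\!\big(\pi x/(2r)\big),\qquad|x|\le r,$$

and $\lambda_{s,j}$ uniformly from $[-1,1]$.

In epoch $s$ the server outputs $\hat\mu_s\in[-r,r]^D$. Define its normalized error $\xi_s=(\hat\mu_s-\mu_s)/(2r)\in[-1,1]^D$. The map used in epoch $s$ is

$$\gamma_s(z)_j=\mu_{s,j}+z_{s,j}+\frac{\lambda_{s,j}}{\sqrt k}\,\psi_{s-1}(z),\qquad\psi_s(z)=\frac1D\sum_{s'\le s}\sum_{j=1}^D\xi_{s',j}z_{s',j}.\tag{6}$$

For a fresh example, $\psi_{s-1}(z)$ is Gaussian with variance at most $k/D$ and is independent of $(z_{s,j})_j$. Hence $\gamma_s(z)$ is Gaussian with mean $\mu_s$ and covariance at most $2I$, as required. On the trusted examples, $\psi_{s-1}$ accumulates the bias revealed by earlier answers.

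**Lemma 7 (Accumulated bias).** *Let $\hat\mu_s$ depend on $\gamma_s(z_1),\dots,\gamma_s(z_n)$, on all variables of earlier epochs and on independent randomness. If*

$$\frac1{kD}\sum_s\mathbb E\|\hat\mu_s-\mu_s\|^2\le\frac{r^2}{40},$$

*then*

$$n\ge\frac1{16r^2}\qquad\text{and}\qquad n\ge\min\Big\{\frac{\sqrt k}{160r^2},\ \frac{\sqrt{kD}}{8r}\Big\}.$$

*Proof.* Let $X_{s,j}\in\mathbb R^n$ contain entry $(s,j)$ of the $n$ examples. Let $X_s$ be the $n\times D$ matrix with these columns, and let $\beta_s=(\psi_s(z_i))_{i\le n}$. Then $\beta_0=0$ and $\beta_s=\beta_{s-1}+X_s\xi_s/D$. In epoch $s$, the server observes the columns

$$Y_{s,j}=\mu_{s,j}\mathbf 1+X_{s,j}+\lambda_{s,j}\beta_{s-1}/\sqrt k.$$

We bound $\mathbb E\|\beta_k\|^2$ from both sides. Both bounds use the identity

$$\frac{d}{dt}\mathbb EH(X+tb)=\mathbb E\big[H(X+tb)\langle b,X\rangle\big],\tag{7}$$

which holds for bounded measurable $H$ and standard Gaussian $X$.

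*Accuracy forces bias.* This step is the usual fingerprinting argument (Bun et al., 2014). Condition on all underlying variables except $\mu_{s,j}$ and $X_{s,j}$. Let $A(x)$ be the mean of $\hat\mu_{s,j}$ given $\mu_{s,j}=x$. By (7) and integration by parts,

$$\mathbb E\big[\hat\mu_{s,j}\langle\mathbf 1,X_{s,j}\rangle\big]=\int A'f=1-\int(A(x)-x)f'(x)\,dx.$$

We have $\int(f')^2/f=\pi^2/r^2$ and $\mathbb E[\mu_{s,j}\langle\mathbf 1,X_{s,j}\rangle]=0$. Applying Cauchy–Schwarz and Jensen, and removing the conditioning, gives

$$\mathbb E\big[\xi_{s,j}\langle\mathbf 1,X_{s,j}\rangle\big]\ge\frac1{2r}\Big(1-\frac\pi r\sqrt{\mathbb E(\hat\mu_{s,j}-\mu_{s,j})^2}\Big).$$

Since $\pi/\sqrt{40}<1/2$, the average of the left side over $(s,j)$ is at least $1/(4r)$. Each term is at most $\sqrt n$, which proves the first claim. It also follows that $\mathbb E\langle\mathbf 1,\beta_k\rangle\ge k/(4r)$, so

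$$\mathbb E\|\beta_k\|^2\ge\frac{k^2}{16nr^2}.\tag{8}$$

*The random coefficients limit the growth of bias.* Now condition on all underlying variables except $\lambda_{s,j}$ and $X_{s,j}$. Let $V(\lambda)\in[-1,1]$ be the mean of $\xi_{s,j}$ given $\lambda_{s,j}=\lambda$. By (7),

$$\mathbb E\big[\xi_{s,j}\langle\beta_{s-1},X_{s,j}\rangle\big]=\frac{\sqrt k}2\int_{-1}^1V'(\lambda)\,d\lambda\le\sqrt k.$$

The Gaussian matrix $X_s$ satisfies $\mathbb E\|X_s\|_{\rm op}\le\sqrt n+\sqrt D$ (Davidson & Szarek, 2001). The variance of this norm is at most one by the Gaussian Poincaré inequality. Hence

$$\mathbb E\|X_s\xi_s/D\|^2\le\mathbb E\|X_s\|_{\rm op}^2/D\le3+2n/D.$$

Expanding $\|\beta_s\|^2$ and summing over epochs gives

$$\mathbb E\|\beta_k\|^2\le k\big(2\sqrt k+3+2n/D\big)\le5k^{3/2}+2kn/D.$$

One of the last two terms is at least half of the right side of (8). This proves the second claim. □

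### C.2 Proof of Theorem 2

**Parameters.** Set $d=D=\lfloor(G/(500\varepsilon))^2\rfloor\ge1$, $r=G/(2D)$ and $h=400$. Then

$$62500\,\varepsilon^2\le Dr^2\le125000\,\varepsilon^2.\tag{9}$$

Use $W=\lceil T/K\rceil$ in (a), the given $W$ in (b), and $W=1$ in (c). Divide the rounds into consecutive blocks of length $W$. The odd-numbered complete blocks are the epochs. Their number $k$ satisfies $T/(4W)\le k\le T/W$. Every round of epoch $s$ uses the map (6). In all other rounds, the map and all reports are zero.

**Benign reports.** Assign $h$ benign clients to each coordinate $j$. Throughout epoch $s$, each reports $+(G/2)\mathbf e_j$ or $-(G/2)\mathbf e_j$. Coordinate $j$ of their overall average can take any value on a grid of spacing $2r/h$ in $[-r,r]$. Choose the signs to give the grid point nearest to $\mu_{s,j}$.

By (9), the average is within $\sqrt D\,r/h\le\varepsilon$ of $\mu_s$. Each benign report is within $G/2+\sqrt D\,r\le G$ of $\mu_s$. Thus (2) holds.

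**Byzantine reports in (a).** Fix a list of $2hD$ reports, containing each of the vectors $\pm(G/2)\mathbf e_j$ exactly $h$ times. Client $i$ sends entry $i$ of the list in every epoch. In epoch $s$, declare benign a half of the clients having the required signs. The reports do not depend on any $\mu_s$, and the turnover is at most $k\le K$.

For partial participation, use a separate cohort of $2hD$ clients for each epoch, and any of these cohorts in the other rounds. The union of their benign halves is fixed in advance, and $\rho=1/k$. In both versions, $k\ge K/8$.

**Byzantine reports in (b).** Fix $hD$ benign and $hD$ Byzantine clients. In each epoch, the Byzantine clients send the entries of the same list that the benign clients do not use. Epochs are separated by $W$ rounds of zeros, so no window meets two epochs. The multiset of report sequences in every window is therefore independent of all the $\mu_s$.

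**Byzantine reports in (c).** Fix $hD$ benign clients, and give each of them $k$ Byzantine followers. A follower copies its benign client until it leaves. In each epoch, one follower of each benign client leaves by sending the opposite sign, and it sends zero thereafter.

In epoch $s$, the history of every benign client is thus extended by both signs. The history of every follower that left earlier is extended by zero. The set of distinct histories is therefore determined by $\mu_1,\dots,\mu_{s-1}$. The environment is static and has $N=hD(k+1)$.

**Reduction to Lemma 7.** Let $\hat\mu_s$ be the average of the server's outputs in epoch $s$, projected onto $[-r,r]^D$. In all three cases it depends only on information allowed in Lemma 7. Averaging and projection do not increase mean squared error, and the epochs contain at least $T/4$ rounds. An accurate server therefore has $k^{-1}\sum_s\|\hat\mu_s-\mu_s\|^2\le900\varepsilon^2$ with probability at least $0.999$. By (9),

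$$\frac1{kD}\sum_s\mathbb E\|\hat\mu_s-\mu_s\|^2\le\frac{900\varepsilon^2}D+0.004r^2\le\frac{r^2}{40}.\tag{10}$$

Apply Lemma 7 and undo the rescaling. Since $D=\Theta(G^2/\varepsilon^2)$ and $r=\Theta(\varepsilon^2/G)$,

$$n=\Omega\Big(\frac{G^2\sigma^2}{\varepsilon^4}\Big)\qquad\text{and}\qquad n=\Omega\Big(\sqrt k\,\min\Big\{\frac{G^2\sigma^2}{\varepsilon^4},\frac{G^2\sigma}{\varepsilon^3}\Big\}\Big).$$

For $\varepsilon\le\sigma$, the minimum is its second entry. Thus $n=\Omega(\mathsf n(k))$, which proves all three parts. □

### C.3 Proof of Proposition 2

Take $k=1$ and the fixed report list $(g_i)$ from case (a). Use the loss $\frac L2\|\theta\|^2+\langle\gamma_1(z),\theta\rangle$, and let client $i$ report $L\theta+g_i$. Then $F(\theta)=\frac L2\|\theta\|^2+\langle\mu_1,\theta\rangle$, and (2) holds at every $\theta$. By (9), $F(0)-\inf F\le Dr^2/(2L)\le\Delta$.

Any number of rounds reveals only $\gamma_1(z_1),\dots,\gamma_1(z_n)$. If the output satisfies $\|\nabla F(\hat\theta)\|\le30\varepsilon$, the projection of $-L\hat\theta$ onto $[-r,r]^D$ is within $30\varepsilon$ of $\mu_1$. Hence (10) holds, and the first bound of Lemma 7 gives $n=\Omega(G^2\sigma^2/\varepsilon^4)$. □
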